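\documentclass[12pt]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}

\title[Asymptotic Normality of the Combined Tail Estimator]{Asymptotic Normality of the Combined Tail Estimator Using Two Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the limit theorem of Bladt, Albrecher and Beirlant for their tail index estimator, which combines randomly right-censored data with expert information. The estimation error is written exactly as a normalized sum of residuals. Given the threshold, the residuals of the exceedances are independent and identically distributed, and their mean is found from one elementary integral, so that a Taylor expansion of a characteristic function completes the proof. No limit theory for the Hill estimator, coupling or empirical process is needed. Only the Hall-type expansions of the two tails are assumed, and atoms are allowed. We also restore a factor that is missing from the stated asymptotic mean.
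\end{abstract}
\maketitle

\textbf{Keywords:} random censoring, expert information, Hill estimator, Hall class, asymptotic normality.

\section{Introduction}

In a liability portfolio, many of the largest claims are still open when the tail of the claim size distribution has to be estimated. The amounts paid on them are right-censored observations, and an expert often has an opinion on how heavy their tail is. Bladt, Albrecher and Beirlant \cite{bab} merged the two sources of information through a penalized likelihood. The result is an explicit modification of the Hill estimator for censored data (cf.\ \cite{hill}, \cite{bgdf}), and their main theorem \cite[Theorem 4.1]{bab} says that its reciprocal is asymptotically normal.

The known routes to this theorem pass through the joint limit law of the Hill estimator and the proportion of non-censored extremes. In \cite{bab}, the limit law of the former, with its bias, is quoted from the literature. The latter is treated with the coupling of Einmahl, Fils-Villetard and Guillou \cite{efg}, which rests on the weak convergence of the uniform tail quantile process. This step also uses a pointwise expansion of the conditional probability of non-censoring, which requires more smoothness than the theorem assumes. Brahimi, Meraghni and Necir \cite{bmn} obtained the joint behaviour for continuous distributions without using densities, by means of weighted Brownian bridge approximations of empirical processes.

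We show that neither statistic has to be studied separately. The error of the combined estimator is a linear combination of two residuals, one for the claim size and one for the censoring variable. The two are symmetric, so that one computation serves for both. Moreover, given the censoring variable, the mean of the first residual is a normalized linear expression in the claim size tail, and this expression vanishes for a Pareto tail. The bias can therefore be read off from the assumed tail expansion without differentiating it. Apart from basic rules of weak convergence, all we use are Chebyshev's inequality, the beta laws of uniform order statistics and L\'evy's continuity theorem.

The ingredients have a history. A count minus its accumulated hazard is the martingale residual of survival analysis (see e.g.\ \cite{abgk}), although no martingale theory is used below. A score of this type, with its mean evaluated through a hazard identity, also appears in the recent multivariate study \cite{joint}. Conditioning on the threshold is a classical device, see for instance Segers \cite{segers}, and it was applied to Kaplan--Meier integrals of censored extremes by Bladt and Rodionov \cite{br}. A different reduction of Hill-type statistics to independent sums, through non-random thresholds, is due to Stupfler \cite{stupfler}. What we contribute is the symmetric decomposition of the combined estimator and the elementary proof to which it leads.

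Section \ref{deriv} derives the decomposition and examines the residuals for exact Pareto tails. Section \ref{evt} states the theorem and compares it with the formulation in \cite{bab}, and Section \ref{concl} concludes. The proof is completed in Appendix \ref{app}.

\section{Residuals and their properties}\label{deriv}

Let $X$ and $L$ be independent positive random variables, with tails $\overline F$ and $\overline G$ of tail indices $\alpha>0$ and $\alpha_2>0$. Put
\[
Z=\min\{X,L\},\qquad \ee=1\{X\le L\},\qquad \alpha_c=\alpha+\alpha_2,\qquad p=\alpha/\alpha_c .
\]
We observe independent copies $(Z_i,\ee_i)$, $i=1,\dots,n$, of $(Z,\ee)$. Let $Z^{(1)}\ge\dots\ge Z^{(n)}$ be the order statistics, with ties arranged in any way, let $\ee^{(i)}$ be their indicators, and write $\hat p_k=k^{-1}\sum_{i=1}^k\ee^{(i)}$. For an expert value $\beta>0$ and a penalization weight $\lambda\ge0$, the combined estimator is given by
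\begin{equation}\label{estimator}
\frac1{\hat\alpha_k^P}=\frac{\sum_{i=1}^k\left(\log(Z^{(i)}/T)+\lambda(1-\ee^{(i)})/\beta\right)}{\sum_{i=1}^k\left(\ee^{(i)}+\lambda(1-\ee^{(i)})\right)},\qquad T=Z^{(k')} .
\end{equation}
Both $k'=k$ and $k'=k+1$ occur in \cite{bab}, and we allow either.

The \emph{residuals} of an observation $(Z,\ee)$ at a level $t\le Z$ are
\[
A(t)=\ee-\alpha\log(Z/t),\qquad B(t)=1-\ee-\alpha_2\log(Z/t).
\]
For real $a,b$, let $W(t)=aA(t)+bB(t)$, and let $S(a,b)$ be the sum of $W(T)$ over the $k$ largest observations. Define
\[
\theta=\frac{\lambda\alpha_2/\beta+1}{\lambda\alpha_2+\alpha},\qquad \eta=\lambda\left(\theta-\frac1\beta\right),\qquad\text{so that}\quad \theta\alpha+\eta\alpha_2=1 .
\]
Then
\begin{align*}
\theta A(t)+\eta B(t)&=\theta\big(\ee+\lambda(1-\ee)\big)-\big(\log(Z/t)+\lambda(1-\ee)/\beta\big),\\
(1-p)A(t)-pB(t)&=\ee-p .
\end{align*}
Summing over the $k$ largest observations gives the exact identities
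\begin{equation}\label{identity}
\frac1{\hat\alpha_k^P}-\theta=-\frac{S(\theta,\eta)/k}{\hat p_k+\lambda(1-\hat p_k)},\qquad \hat p_k-p=\frac{S(1-p,-p)}{k},
\end{equation}
the first whenever its denominator is positive. It therefore suffices to find the limit law of $S(a,b)/\sqrt k$.

Its variance will come from the exact Pareto case, $\overline F(x)=x^{-\alpha}$ and $\overline G(x)=x^{-\alpha_2}$ for $x\ge1$. There $\Prob(Z>x)=x^{-\alpha_c}$ and $\Prob(Z>x,\,\ee=1)=px^{-\alpha_c}$, so that $\ee$ is Bernoulli($p$) and independent of the standard exponential variable $\alpha_c\log Z$. With $V=a\ee+b(1-\ee)$ we have $W(1)=V-(\E V)\,\alpha_c\log Z$. Hence $W(1)$ is centered, and
\begin{equation}\label{sigma}
\E W(1)^2=\operatorname{Var}V+(\E V)^2=a^2p+b^2(1-p)=:\sigma^2(a,b).
\end{equation}

\section{Extreme Value Theory}\label{evt}

As in \cite{bab}, let both tails belong to the Hall class (cf.\ \cite{hall}): as $u\to\infty$,
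\begin{equation}\label{hall}
\begin{split}
\overline F(u)&=C_1u^{-\alpha}\left(1+D_1u^{-\nu_1}(1+o(1))\right),\\
\overline G(u)&=C_2u^{-\alpha_2}\left(1+D_2u^{-\nu_2}(1+o(1))\right),
\end{split}
\end{equation}
with $C_j,\nu_j>0$ and $D_j$ real. Write $C=C_1C_2$ and $\nu=\min\{\nu_1,\nu_2\}$. Let $d_j=D_j$ if $\nu_j=\nu$, and $d_j=0$ otherwise. As usual, the asymptotic bias of an estimator means the center of its approximating normal law minus the true value.

\begin{theorem}\label{main}
Suppose that \eqref{hall} holds, and let $k,n\to\infty$ with $k/n\to0$ and $\sqrt k\,(k/n)^{\nu/\alpha_c}\to\delta\in[0,\infty)$. Put
\[
\kappa=\frac{\delta\nu C^{-\nu/\alpha_c}}{\alpha_c+\nu},\qquad w=p+\lambda(1-p).
\]
Then, for all $\lambda\ge0$ and $\beta>0$,
\[
\sqrt k\left(\frac1{\hat\alpha_k^P}-\frac{\lambda\alpha_2/\beta+1}{\lambda\alpha_2+\alpha}\right)\stackrel{d}{\to}\mathcal N(\mathcal M,\mathcal V),
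\]
where
\begin{equation}\label{MV}
\mathcal M=-\frac{\kappa\,(\theta d_1+\eta d_2)}{w},\qquad \mathcal V=\frac{\theta^2p+\eta^2(1-p)}{w^2}.
\end{equation}
In particular, $1/\hat\alpha_k^P$ has asymptotic bias $\mathcal B=\theta-1/\alpha+O\big((k/n)^{\nu/\alpha_c}\big)$.
\end{theorem}

The proof is given in Appendix \ref{app}.

\begin{remark}
In \cite{bab} the constants are expressed through $\nu_*=\nu$ and
\[
D_*=d_1+d_2,\quad (D/\alpha)_*=\frac{d_1}{\alpha}-\frac{d_2}{\alpha_2},\quad r_1=(1-p)(1-\lambda),\quad r_2=\frac{1-p}{\beta}.
\]
To translate, note that $w=1-r_1$ and
\[
\theta p+\eta(1-p)=\frac1{\alpha_c},\qquad
\theta-\eta=\frac\lambda\beta+(1-\lambda)\frac{\lambda r_2+\alpha_c^{-1}}{1-r_1}=\frac{\lambda/\beta+(1-\lambda)/\alpha_c}{1-r_1}.
\]
The first of these relations gives
\begin{align*}
\theta d_1+\eta d_2&=D_*/\alpha_c+(\theta-\eta)\,\alpha_c\,p(1-p)(D/\alpha)_*,\\
\theta^2p+\eta^2(1-p)&=\alpha_c^{-2}+(\theta-\eta)^2p(1-p),
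\end{align*}
and the second then turns \eqref{MV} into
\begin{align}
\mathcal M&=-\frac{\kappa}{1-r_1}\left(\frac{D_*}{\alpha_c}+\left[\frac\lambda\beta+(1-\lambda)\frac{\lambda r_2+\alpha_c^{-1}}{1-r_1}\right]\alpha_c\,p(1-p)(D/\alpha)_*\right),\label{Mold}\\
\mathcal V&=\frac1{\alpha_c^2(1-r_1)^2}+\frac{p(1-p)}{(1-r_1)^4}\left(\frac\lambda\beta+\frac{1-\lambda}{\alpha_c}\right)^2.\nonumber
\end{align}
The variance is that of \cite[Theorem 4.1]{bab}, with the removable singularity at $\lambda=1$ cleared. The mean stated there is \eqref{Mold} without the factor $1-\lambda$ inside the square brackets, and so it needs correcting when $\lambda\delta(D/\alpha)_*\ne0$. The omission is a misprint: the last display of \cite[Appendix A]{bab} also leads to \eqref{Mold}, since the mean of the variable $Y_1$ there contains this factor.
\end{remark}

\begin{remark}
The expansion of $\Prob(\ee=1\mid Z=z)$ used in \cite[eq.\ (20)]{bab} does not follow from \eqref{hall}; a related point is made in \cite{bmn}. For example, let $\overline F(u)=u^{-1}+u^{-2}+\frac14u^{-3}\sin(u^2)$ and $\overline G(u)=u^{-1}$ for large $u$. Then \eqref{hall} holds, but $X$ has density $u^{-2}(1-\frac12\cos(u^2)+o(1))$, so that
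\[
\Prob(\ee=1\mid Z=z)=\frac{2-\cos(z^2)}{4-\cos(z^2)}+o(1)
\]
has no limit. The proof below covers such distributions, as well as those with atoms.
\end{remark}

A correct expert value gives $\theta=1/\alpha$ and $\eta=0$, so that the second residual drops out. We thus obtain the limit law in \cite[Corollary 4.4]{bab}.

\begin{corollary}
If $\beta=\alpha$ in Theorem \ref{main}, then
\[
\sqrt k\left(\frac1{\hat\alpha_k^P}-\frac1\alpha\right)\stackrel{d}{\to}\mathcal N\left(-\frac{\kappa d_1}{\alpha w},\ \frac{p}{\alpha^2w^2}\right).
\]
For $\lambda=1$ and $\delta=0$ the limit is centered, with variance $1/(p\alpha_c^2)$.
\end{corollary}

\section{Conclusion}\label{concl}

The limit theorem for the combined estimator reduces to a central limit theorem for one conditionally i.i.d.\ sum. The variance is that of the exact Pareto model, and each of the two tails contributes to the mean only through its own residual. Since the argument works with tails rather than densities, it needs no regularity beyond the Hall expansions.

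\appendix
\section{Proof of Theorem \ref{main}}\label{app}

Fix $a,b\in\mathbb R$, and let $\overline H=\overline F\,\overline G$ be the tail of $Z$. By \eqref{hall},
\begin{equation}\label{hall2}
\begin{split}
\overline F(u)&=C_1u^{-\alpha}\left(1+d_1u^{-\nu}+o(u^{-\nu})\right),\\
\overline G(u)&=C_2u^{-\alpha_2}\left(1+d_2u^{-\nu}+o(u^{-\nu})\right).
\end{split}
\end{equation}
The explicit terms are continuous in $u$, so the left limits $\overline F(u-)$ and $\overline G(u-)$ have the same expansions. In particular,
\begin{equation}\label{Htail}
\overline H(u)\sim Cu^{-\alpha_c},\qquad \overline H(u)/\overline H(u-)=1-o(u^{-\nu}).
\end{equation}
We write $\Prob_t$ and $\E_t$ for probability and expectation given $Z>t$. The first lemma concerns a single exceedance, and the second the threshold.

\begin{lemma}\label{moments}
As $t\to\infty$,
\[
t^\nu\,\E_tW(t)\to\frac{\nu(ad_1+bd_2)}{\alpha_c+\nu},\qquad \E_tW(t)^2\to\sigma^2(a,b),\qquad \E_t|W(t)|^3=O(1).
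\]
\end{lemma}

\begin{proof}
Under $\Prob_t$, the variables $X/t$ and $L/t$ are independent and converge in law to the exact Pareto pair of Section \ref{deriv}. Now $W(t)$ is a fixed function of $(X/t,L/t)$, continuous off the diagonal, so it converges in law to its Pareto counterpart. Each of its absolute moments stays bounded, because $\Prob_t(Z/t>x)\le2x^{-\alpha_c}$ for all $x\ge1$ when $t$ is large. Together with \eqref{sigma}, this proves the last two claims.

Given $L=y>t$, we have $\ee=1\{X\le y\}$ and $\log(Z/t)=\int_t^y1\{X>x\}\dd x/x$. Hence
\begin{equation}\label{key}
\overline F(t)\,\E_t[A(t)\mid L=y]=\overline F(t)-\overline F(y)-\alpha\int_t^y\overline F(x)\frac{\dd x}{x}.
\end{equation}
The right side is linear in $\overline F$, and we insert the three terms of \eqref{hall2}. The power $x^{-\alpha}$ gives zero. The power $x^{-\alpha-\nu}$ gives $\frac{\nu}{\alpha+\nu}(t^{-\alpha-\nu}-y^{-\alpha-\nu})$. The remainder $o(x^{-\alpha-\nu})$ gives $o(t^{-\alpha-\nu})$, uniformly in $y>t$. Dividing by $\overline F(t)\sim C_1t^{-\alpha}$ and averaging over $L$, we get
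\begin{align*}
t^\nu\,\E_tA(t)&=\frac{\nu d_1}{\alpha+\nu}\left(1-\E_t\big[(L/t)^{-\alpha-\nu}\big]\right)+o(1)\\
&\to\frac{\nu d_1}{\alpha+\nu}\left(1-\frac{\alpha_2}{\alpha_c+\nu}\right)=\frac{\nu d_1}{\alpha_c+\nu}.
\end{align*}
Exchanging $X$ and $L$ gives $t^\nu\,\E_tB(t)\to\nu d_2/(\alpha_c+\nu)$. The only change is that $\overline G(y-)$ appears in the analogue of \eqref{key}, and it has the same expansion as $\overline G(y)$.
\end{proof}

Let $I=\{i:Z_i>T\}$ and $N=|I|$. Note that $N<k'$, so $N\le k$.

\begin{lemma}\label{threshold}
In probability, $T\to\infty$, $\sqrt k\,T^{-\nu}\to\delta C^{-\nu/\alpha_c}$ and $(k-N)/\sqrt k\to0$.
\end{lemma}

\begin{proof}
By the quantile transformation we may assume that $\overline H(Z^{(i)})\le U_i\le\overline H(Z^{(i)}-)$, where $U_1<\dots<U_n$ are uniform order statistics. A Beta$(i,j)$ variable divided by its mean $i/(i+j)$ has variance at most $1/i$, and so tends to $1$ in probability as $i\to\infty$. Since $U_{k'}$ is Beta$(k',n+1-k')$, we get $nU_{k'}/k\to1$ in probability. Thus $T\to\infty$ and, by \eqref{Htail}, $nCT^{-\alpha_c}/k\to1$ in probability. This proves the first two claims.

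If $Z$ has no atoms, then $k-N\le1$. In general, fix $\varepsilon>0$ and put $m=\lceil\varepsilon\sqrt k\rceil$. On the event $k-N>m$ we have $Z^{(k'-m)}=T$, and so
\[
\sqrt k\left(1-U_{k'-m}/U_{k'}\right)\le\sqrt k\left(1-\overline H(T)/\overline H(T-)\right).
\]
The left side tends to $\varepsilon$ in probability, since $1-U_{k'-m}/U_{k'}$ is Beta$(m,k'-m)$. The right side tends to $0$ in probability, by \eqref{Htail} and the first two claims. Hence $\Prob(k-N>m)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $S'$ be the sum of $W(T)$ over the observations indexed by $I$. The other $k-N$ terms of $S(a,b)$ have $Z^{(i)}=T$, so each is at most $|a|+|b|$ in absolute value. By Lemma \ref{threshold}, $S(a,b)=S'+o_{\Prob}(\sqrt k)$.

Given $I$ and $T$, the observations indexed by $I$ are i.i.d.\ with law $\Prob_T$. To see this, fix a set $J$ of fewer than $k'$ indices, condition on the observations outside $J$, and let $t=\max_{j\notin J}Z_j$. Then $I=J$ holds exactly when this maximum is attained at least $k'-|J|$ times and $Z_i>t$ for every $i\in J$, and in that case $T=t$. The first requirement does not involve the observations in $J$, and the second restricts each of them separately to $\{Z>t\}$.

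Consequently, with $\varphi_t(s)=\E_t\exp(\ii sW(t))$,
\[
\E\exp\big(\ii sS'/\sqrt k\big)=\E\big[\varphi_T(s/\sqrt k)^N\big],\qquad s\in\mathbb R.
\]
By Taylor's formula and the two lemmas,
\begin{align*}
k\big(\varphi_T(s/\sqrt k)-1\big)&=\ii s\,\sqrt k\,T^{-\nu}\cdot T^\nu\,\E_TW(T)-\frac{s^2}2\,\E_TW(T)^2+O_{\Prob}(k^{-1/2})\\
&\stackrel{\Prob}{\to}\ii s\kappa(ad_1+bd_2)-\frac{s^2}{2}\,\sigma^2(a,b).
\end{align*}
Since $N/k\to1$ in probability, $\varphi_T(s/\sqrt k)^N$ tends in probability to the exponential of this limit. Its modulus is at most $1$, so its expectation converges too. Therefore
\[
S(a,b)/\sqrt k\stackrel{d}{\to}\mathcal N\big(\kappa(ad_1+bd_2),\ \sigma^2(a,b)\big).
\]

We now return to \eqref{identity}. The choice $(a,b)=(1-p,-p)$ shows that $\hat p_k\to p$ in probability, so the denominator $\hat p_k+\lambda(1-\hat p_k)$ tends to $w>0$. The choice $(a,b)=(\theta,\eta)$ and Slutsky's lemma then give the normal limit with the parameters \eqref{MV}. Finally, the approximating normal law of $1/\hat\alpha_k^P$ is centered at $\theta+\mathcal M/\sqrt k$. Here $\mathcal M$ is a constant multiple of $\delta$, and $\delta/\sqrt k=O((k/n)^{\nu/\alpha_c})$, which gives the formula for $\mathcal B$.
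\end{proof}

\end{document}
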